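# Exact Algorithms for the k-Cardinality Tree Problem in Graphs with Few Troughs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subject of this paper is the node-weighted k-cardinality tree problem, which is NP-hard in general. Blum and Ehrgott showed that a greedy algorithm solves it when the graph has a single trough, that is, a single local minimum of the weights. We prove that the problem is polynomially solvable for every fixed number $t$ of troughs: for arbitrary real weights, a deterministic algorithm finds an optimal tree with $n^{O(t)}$ operations. For integer weights between $0$ and $W$ we remove $t$ from the exponent of $n$, by a randomized exact algorithm with running time $2^{O(t\log t)}(nW)^{O(1)}$. For nonnegative weights of any size this gives a randomized $(1+\delta)$-approximation with $2^{O(t\log t)}(n/\delta)^{O(1)}$ operations. None of the results restricts $k$ or the underlying graph.

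## 1 Introduction and Mathematical Formulation

### 1.1 The Problem

Let $G=(V,E)$ be a simple undirected graph with $n\ge 2$ nodes and weights $w:V\to\mathbb R$. The node-weighted k-cardinality tree problem asks for a subtree with exactly $k$ edges whose nodes have least total weight. It arises, for example, in oil-field leasing [3], [11].

Only the node set of the tree matters. We put $K:=k+1$ and $w(S):=\sum_{v\in S}w(v)$, and we call a nonempty set $S\subseteq V$ connected if the induced subgraph $G[S]$ is connected. The problem is then

$$\min\{w(S): S\subseteq V \text{ connected},\ |S|=K\}. \tag{1}$$

We assume that (1) is feasible, which is easy to check.

### 1.2 NP-Hardness

Problem (1) is NP-hard [7], [11], even on grid graphs and split graphs [17]. Polynomial algorithms are known for trees [7], [11] and for interval graphs and co-graphs [17].

Blum and Ehrgott [3] found a tractable case of a different kind, defined by the weights. A *trough* is a connected set of nodes of equal weight, all of whose outside neighbours are strictly heavier. They proved that the greedy algorithm solves (1) in $O(n^2)$ time if there is exactly one trough (Theorem 2 of the preprint version of [3]). They also attributed the difficulty of instances of intermediate density to the presence of several troughs.

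### 1.3 Algorithms

On general instances, colour coding [1] solves (1) in time $2^{O(k)}n^{O(1)}$. Hajiaghayi and Mittal [10] recently obtained time $2^{o(n)}$ for weights of at most $n^{1-\Omega(1)}$ bits. In polynomial time, an approximation ratio of $O(\log n)$ is known for general graphs [12], and Byrka, Lewandowski and Spoerhase [5] gave a $(4+\delta)$-approximation for planar graphs. Metaheuristics are studied in [3] and [4].

These results do not exploit the number of troughs. We are not aware of an earlier polynomial algorithm even for two troughs.

### 1.4 Graphs with Several Troughs

The greedy method fails as soon as a second trough appears. Take $K=2p+2$ and a path with weights

$$\underbrace{1,\dots,1}_{p+2},\ \underbrace{0,\dots,0}_{p},\ 2,\ 2,\ \underbrace{0,\dots,0}_{p},\ \underbrace{1,\dots,1}_{p+2}.$$

The optimum is $4$, while greedy growth from any starting node gives at least $p+2$.

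In general one has to decide which troughs to join and along which paths. Since the number of nodes is prescribed, these need not be shortest paths. Nor can we simply optimize over walks of given lengths, because a walk may count a light node several times.

We overcome this difficulty in two ways. For graphs with $t$ troughs we prove the following.

- For arbitrary real weights, (1) can be solved deterministically with $n^{O(t)}$ operations (Theorem 1). This extends the polynomial solvability proved in [3] from $t=1$ to every fixed $t$.
- For weights in $\{0,\dots,W\}$, a randomized algorithm solves (1) in time $2^{O(t\log t)}(nW)^{O(1)}$ (Theorem 2). For polynomially bounded weights this is polynomial up to $t=O(\log n/\log\log n)$.
- For nonnegative weights, a randomized algorithm finds a $(1+\delta)$-approximation with $2^{O(t\log t)}(n/\delta)^{O(1)}$ operations (Corollary 2).

Section 2 gives a counting condition under which a partial solution can be completed greedily at no loss. Section 3 enforces this condition in a dynamic program. Section 4 develops the randomized algorithm and shows that the problem contains the Steiner tree problem with $t$ terminals.

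## 2 Troughs and Greedy Completion

Throughout, $t$ is the number of troughs of $G$. We first break ties between weights without creating new local minima.

**Lemma 1** *In polynomial time the nodes can be numbered $1,\dots,n$ so that $w(1)\le\dots\le w(n)$ and exactly $t$ nodes have no neighbour with a smaller number.*

**Proof:**

Call a component of the subgraph induced by all nodes of one weight a plateau. The troughs are the plateaus in which no node has a strictly lighter neighbour. Mark one node in each trough. In every other plateau, mark the nodes that have a strictly lighter neighbour.

Sort the nodes by weight, then by their distance within their plateau to a marked node, and then arbitrarily. The nodes with no earlier neighbour are exactly the marked nodes of the troughs. □

From now on we identify nodes with their numbers, so that $u\le v$ implies $w(u)\le w(v)$. Let $G_\tau$ be the subgraph induced by $\{1,\dots,\tau\}$.

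**Definition 1** *For $v\in V$, $X\subseteq V$ and $0\le\tau\le n$:*

- *$C(v)$ is the node set of the component of $G_v$ that contains $v$;*
- *$U(X):=\{v\in V: C(v)\cap X\ne\emptyset\}$;*
- *$A_X(\tau)$ is the union of the node sets of those components of $G_\tau$ that meet $X$.*

The sets $C(v)$ are the subtrees of the elimination forest of the numbering, see [14]. The set $A_X(\tau)$ grows with $X$ and with $\tau$. The definition also gives

$$u\le v,\ \ C(u)\cap C(v)\neq\emptyset\ \Longrightarrow\ C(u)\subseteq C(v), \tag{2}$$

$$v\in U(X),\ \ v\le\tau\ \Longrightarrow\ C(v)\subseteq A_X(\tau). \tag{3}$$

**Definition 2** *A* **chain** *is a nonempty set of the form $\{v:\min C(v)=b\}$. The* **base** *of a set $S\subseteq V$ is $\{m\in S: C(m)\cap S=\{m\}\}$.*

**Lemma 2** *There are $t$ chains, they partition $V$, and $C(u)\subseteq C(v)$ whenever $u\le v$ lie in one chain. If $M$ is the base of $S$, then $S\subseteq U(M)$ and the sets $C(m)$, $m\in M$, are pairwise disjoint. In particular, each chain contains at most one node of $M$.*

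**Proof:**

The nodes of the form $\min C(v)$ are exactly the $t$ nodes without a smaller neighbour. Together with (2), this gives the statements on chains.

For $v\in S$ let $m$ be the least node of $C(v)\cap S$. Then $C(m)\subseteq C(v)$, so $m\in M$ and $v\in U(M)$. If $C(m)$ met $C(m')$ for two nodes $m<m'$ of $M$, then (2) would give $m\in C(m')\cap S$, which is impossible. □

We use the greedy algorithm of [3], but start it from a connected set.

- **INPUT:** A connected set $X$ with $|X|\le K$
- $S:=X$
- **WHILE** $|S|<K$ and some node outside $S$ is adjacent to $S$ **DO**
  - Add the smallest such node to $S$
- **OUTPUT:** $\operatorname{gr}(X):=S$

*Algorithm 2.1: Greedy Completion*

**Lemma 3** *Let $X$ be connected, let $r=K-|X|\ge 0$, and let $u_1\le\dots\le u_r$ be a list of nodes, possibly with repetitions, such that*

$$|\{j:u_j\le\tau\}|\le|A_X(\tau)\setminus X|\quad\text{for all }\tau. \tag{4}$$

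*Then $\operatorname{gr}(X)$ has $K$ nodes, and the $j$-th node added is at most $u_j$. Hence $w(\operatorname{gr}(X))\le w(X)+\sum_j w(u_j)$.*

**Proof:**

Suppose that $j-1$ nodes have been added. By (4), $A_X(u_j)\setminus X$ has at least $j$ nodes. So some component of $G_{u_j}$ contains both a node of $X$ and a node outside the current set. This component contains a node outside the current set that is adjacent to it, and that node is at most $u_j$. □

Write $\sigma(S):=\sum_{v\in S}v$ for the sum of the node numbers.

**Corollary 1** *If $X$ is connected, $X\subseteq S\subseteq U(X)$ and $|S|=K$, then $\operatorname{gr}(X)$ has $K$ nodes, $w(\operatorname{gr}(X))\le w(S)$ and $\sigma(\operatorname{gr}(X))\le\sigma(S)$.*

**Proof:**

By (3), the list of the nodes of $S\setminus X$ satisfies (4). □

## 3 A Polynomial Algorithm for a Fixed Number of Troughs

We guess a few nodes of an optimal tree and trace the paths between them with pointers. Moving several pointers through a graph is a familiar device from the pebbling and token games of [9] and [8]. Here the pointers may repeat nodes. A condition on each single step guarantees that greedy completion replaces all repetitions at no loss.

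**Definition 3** *A* **skeleton** *is a tree $(Q,E_Q)$ with $Q\subseteq V$ and $1\le|Q|\le\min\{2t-1,K\}$. Its edges need not belong to $G$. Each edge has two pointers, placed initially on its two ends.*

*A* **schedule** *for the skeleton is a sequence of $K-|Q|$ steps. Step $i$ names a node $v_i$. It either moves one pointer along an edge of $G$ to $v_i$, or it is idle and moves no pointer. We require:*

i) *$i\le|A_Q(v_i)\setminus Q|$ for every step $i$;*

ii) *at the end, the two pointers of each edge in $E_Q$ are on adjacent nodes of $G$.*

*The cost of the schedule is $w(Q)+\sum_i w(v_i)$.*

**Lemma 4** *Given a schedule, let $X$ consist of $Q$ and all nodes visited by pointers. Then $\operatorname{gr}(X)$ is feasible for (1), and its weight is at most the cost of the schedule.*

**Proof:**

The set $X$ is connected by ii), and $|X|\le K$. For each node of $X\setminus Q$, mark one step that moves a pointer to it. This leaves $K-|X|$ steps unmarked.

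Fix $\tau$. By i), every step with $v_i\le\tau$ has $i\le|A_Q(\tau)\setminus Q|$, so there are at most $|A_Q(\tau)\setminus Q|$ such steps. At least $|(A_Q(\tau)\cap X)\setminus Q|$ of them are marked. Hence at most $|A_Q(\tau)\setminus X|\le|A_X(\tau)\setminus X|$ of them are unmarked. Now apply Lemma 3 to the nodes named in the unmarked steps. □

The main point is the converse: condition i) does not exclude all optimal solutions.

**Lemma 5** *Some skeleton has a schedule whose cost is the optimal value of (1).*

**Proof:**

Among the optimal solutions choose $S^*$ with least $\sigma(S^*)$, and let $M$ be its base. Among the connected sets $X$ with $M\subseteq X\subseteq S^*$ choose one with least $\sum_{v\in X}2^v$. Let $T$ be a spanning tree of $G[X]$. By the choice of $X$, all leaves of $T$ belong to $M$.

Let $Q$ consist of $M$ and the nodes of degree at least three in $T$. Since $|M|\le t$, we have $|Q|\le 2t-1$. The nodes of $Q$ cut $T$ into paths, and replacing each path by an edge gives a skeleton. Write $A(\tau):=A_Q(\tau)$. By Lemma 2 and (3),

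$$A(\tau)\cap S^*=\{v\in S^*:v\le\tau\}. \tag{5}$$

*Construction of the steps.* On each path the two pointers will move towards each other. The subpath from one pointer to the other is called a *gap*. We perform stages $\tau=1,\dots,n$ as follows.

- If $\tau\in S^*\setminus X$, make an idle step naming $\tau$.
- If $\tau$ is an inner node of a gap, advance one of its two pointers along the gap until it reaches $\tau$. The pointer is chosen below.
- Otherwise do nothing.

After stage $\tau$, all nodes $v\le\tau$ of $S^*\setminus Q$ have been named, and every pointer is on a node of $Q\cup A(\tau)$. Each node named during stage $\tau$ is at least $\tau$. At the end, every node of $S^*\setminus Q$ has been named exactly once and every gap is a single edge. So ii) holds and the cost is $w(S^*)$.

*Choice of the pointer.* Let $F_\tau$ be the union of $G[A(\tau)]$, the nodes of $Q$, and the gaps after stage $\tau$. We keep $F_\tau$ connected. Initially $F_0=T$. Every component of $G[A(\tau)]$ meets $Q$, so connectivity is preserved in a stage in which no pointer moves.

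Now let $\tau$ be an inner node of a gap $P$ with ends $p,p'$. The inner nodes of $P$ are at least $\tau$, so they have degree two in $F_{\tau-1}$. Delete them from $F_{\tau-1}$ and call the result $F'$. Every node of $F'$ is joined within $F'$ to $p$ or to $p'$.

Since $\tau\in S^*$, the set $C(\tau)$ contains a node $q\in Q$, and $C(\tau)\subseteq A(\tau)$. Say that $q$ is joined to $p$ in $F'$. We advance the pointer on $p$. Then $F_\tau$ is the union of $F'$, $G[A(\tau)]$ and the part of $P$ from $\tau$ to $p'$. These three graphs join $p$ to $q$, $q$ to $\tau$, and $\tau$ to $p'$, respectively. Hence $F_\tau$ is connected.

*Verification of i).* Fix $\tau$. Let $D\subseteq X\setminus Q$ be the set of nodes greater than $\tau$ that are named in stages $1,\dots,\tau$, and let $R:=A(\tau)\setminus S^*$. By (5), the number of steps in these stages is

$$|A(\tau)\setminus Q|-|R|+|D|. \tag{6}$$

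We claim that $|D|\le|R|$. Suppose that $|D|>|R|$. The node set of $F_\tau$ is $Y:=(X\setminus D)\cup A(\tau)$. It is connected and contains $M$.

If $R=\emptyset$, then $Y\subseteq S^*$. Compared with $X$, the set $Y$ loses a node greater than $\tau$ and gains only nodes that are at most $\tau$. Thus $\sum_{v\in Y}2^v<\sum_{v\in X}2^v$, contrary to the choice of $X$.

If $R\neq\emptyset$, choose $D'\subseteq D$ with $|D'|=|R|$ and put $S:=(S^*\setminus D')\cup R$. Then $|S|=K$, $w(S)\le w(S^*)$ and $\sigma(S)<\sigma(S^*)$. Also $Y\subseteq S$, and $S\subseteq U(Y)$ because $S^*\subseteq U(M)$ and $R\subseteq Y$. By Corollary 1, $\operatorname{gr}(Y)$ contradicts the choice of $S^*$.

This proves the claim. By (6), a step $i$ made in stage $\tau$ satisfies $i\le|A(\tau)\setminus Q|$. Since $v_i\ge\tau$, condition i) follows. □

- **INPUT:** An instance of (1), numbered as in Lemma 1
- **FOR** every skeleton **DO**
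  - Compute a cheapest schedule, if there is one
- Take the cheapest schedule found and form the set $X$ of Lemma 4
- **OUTPUT:** A spanning tree of $G[\operatorname{gr}(X)]$

*Algorithm 3.1: Skeleton Algorithm*

**Theorem 1** *Let $G$ be a graph with real node weights and $t$ troughs. Algorithm 3.1 solves the k-cardinality tree problem with $n^{O(t)}$ operations. Weights are only added and compared, so the algorithm is strongly polynomial for every fixed $t$.*

**Proof:**

Optimality follows from Lemmas 4 and 5. There are $n^{O(t)}$ skeletons, each with fewer than $4t$ pointers.

For a given skeleton, let a state consist of the pointer positions and the number of steps made. There are at most $n^{4t+1}$ states, and each allows $O(tn)$ next steps. Condition i) depends only on the number of the step and the node it names. Condition ii) depends only on the last state. A cheapest schedule is therefore a shortest path in an acyclic digraph of size $n^{O(t)}$. □

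## 4 A Fixed-Parameter Algorithm

Corollary 1 suggests a second approach. Guess the base $M$ of an optimal solution, and find a lightest set of $K$ nodes in $U(M)$ that has $M$ in one component. Greedy completion then disposes of the other components.

There are, however, up to $n^t$ candidates for $M$. In Section 4.1 we show that it suffices to know $M$ approximately. In Section 4.2 we solve the relaxed problem algebraically.

### 4.1 Windows and Frames

**Definition 4** *A* **window** *is a nonempty set of consecutive nodes of one chain. A* **frame** *$\mathcal F$ is a nonempty collection of windows from distinct chains, and $U(\mathcal F):=\bigcup_{\Gamma\in\mathcal F}U(\Gamma)$.*

- *A set $S\subseteq U(\mathcal F)$ is* **admissible** *for $\mathcal F$ if $|S|=K$ and some component of $G[S]$ meets every window.*
- *The frame is* **safe** *if for each $\Gamma\in\mathcal F$ with $|\Gamma|>1$ there is a $\Gamma'\in\mathcal F$ with*

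$$\max\Gamma'<\min\Gamma\quad\text{and}\quad|C(\max\Gamma')\setminus U(\mathcal F)|\ge t(|\Gamma|-1). \tag{7}$$

Condition (7) provides a reserve of light nodes that no admissible set uses.

**Lemma 6** *Let $S$ be admissible for a safe frame $\mathcal F$, and let $X$ be the node set of a component of $G[S]$ that meets every window. Then $\operatorname{gr}(X)$ is feasible for (1) and $w(\operatorname{gr}(X))\le w(S)$.*

**Proof:**

We first show that every window $\Gamma\in\mathcal F$ satisfies

$$U(\Gamma)\setminus U(X)\subseteq\Gamma\setminus\{\max\Gamma\}. \tag{8}$$

Put $g^*=\max\Gamma$, so that $\Gamma\subseteq C(g^*)$, and let $C(v)$ contain a node $g\in\Gamma$. If $v\ge g^*$, then $C(g^*)\subseteq C(v)$ by (2), so $v\in U(X)$. If $v<g^*$, then $C(g)\subseteq C(v)\subseteq C(g^*)$. Thus $v$ lies in the chain of $\Gamma$, and $g\le v<g^*$. This proves (8).

We now check (4) for the list of the nodes of $S\setminus X$. Fix $\tau$ and let $J:=\{v\in S\setminus X:v\le\tau\}$. By (3), $J\cap U(X)\subseteq A_X(\tau)\setminus X$. This settles the case $J\subseteq U(X)$.

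Otherwise, let $\Gamma$ have the most nodes among the windows whose minimum is at most $\tau$. By (8),

$$0<|J\setminus U(X)|\le t(|\Gamma|-1).$$

Take $\Gamma'$ as in (7). Its maximum is at most $\tau$ and lies in $U(X)$, so $C(\max\Gamma')\subseteq A_X(\tau)$. Hence $A_X(\tau)$ has at least $t(|\Gamma|-1)$ nodes outside $U(\mathcal F)$. These belong neither to $X$ nor to $J$. Therefore $|J|\le|A_X(\tau)\setminus X|$, and Lemma 3 applies. □

Few frames are needed, for the following reason. A base node far up its chain is costly to locate, but it leaves a large reserve below it. Later base nodes can then be located less precisely.

**Lemma 7** *In time $2^{O(t\log t)}n^{O(1)}$ one can list at most $t(6t^3)^t n^2$ frames such that every feasible solution of (1) is admissible for a safe frame in the list.*

**Proof:**

Let $S$ be feasible, with base $M$. Put $\tau_0=0$ and $\ell_0=1$. For $e=1,2,\dots$, perform the following round as long as $M$ has a node greater than $\tau_{e-1}$.

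- Cut every chain, from its least node upwards, into blocks of $\ell_{e-1}$ nodes. The last block may be shorter.
- Among the blocks containing a node of $M$ greater than $\tau_{e-1}$, let $B_e$ have the least maximum. Put $\tau_e:=\max B_e$, and let $j_e\ge0$ be the number of blocks below $B_e$ in its chain.
- Give each $m\in M$ with $\tau_{e-1}<m\le\tau_e$ the window $\Gamma_m$ obtained by intersecting its block with the interval $(\tau_{e-1},\tau_e]$.
- Put $\ell_e:=\max\{\ell_{e-1},\,1+\lfloor j_e\ell_{e-1}/t\rfloor\}$.

Each round creates a window, so there are $q\le t$ rounds. By Lemma 2, the windows form a frame $\mathcal F$ for which $S$ is admissible.

*The frame is safe.* Let $\Gamma$ be created in round $e$, with $|\Gamma|>1$. Then $\ell_{e-1}\ge|\Gamma|>1$, so $\ell_{e-1}=1+\lfloor j_d\ell_{d-1}/t\rfloor$ for some $d<e$. Let $\Gamma'=\Gamma_m$ be the window created inside $B_d$ in round $d$. We have $\max\Gamma'=\tau_d<\min\Gamma$.

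The chain of $B_d$ has $j_d\ell_{d-1}\ge t(|\Gamma|-1)$ nodes below $B_d$. Each such node $u$ satisfies $C(u)\subseteq C(m)\subseteq C(\tau_d)$. Suppose that $C(u)$ contains a node $g$ of some window $\Gamma_{m'}$. Then $m'\ne m$, because $g\le u<\min\Gamma_m$. Since $g$ and $m'$ lie in one chain, $C(m')$ meets $C(g)\subseteq C(m)$. This contradicts Lemma 2. Thus $u\notin U(\mathcal F)$, and (7) holds.

*Counting.* If $m$ receives its window in round $e$, its block $B$ satisfies $\min B\le\tau_e\le\max B$. A chain has at most one such block. So $\mathcal F$ is determined by the sequence $B_1,\dots,B_q$ together with the round, if any, in which each chain receives a window. We enumerate all such data, without knowledge of $M$, and discard those that do not define a frame.

Put $\mu(j):=\max\{1,j/t\}$. For any sequence of blocks we have $\ell_e\ge\mu(j_e)\ell_{e-1}$. We also have $\ell_e\le n$, since $j_e\ell_{e-1}\le n-1$. Hence $\prod_e\mu(j_e)\le n$, and the number of possible sequences $(j_1,\dots,j_q)$ is at most

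$$\sum_{j_1,\dots,j_q\ge0}\frac{n^2}{\prod_e\mu(j_e)^2}=n^2\Big(t+1+\sum_{j>t}\frac{t^2}{j^2}\Big)^q\le n^2(2t+1)^q.$$

There are $t^q$ choices for the chains of the blocks and at most $(t+1)^t$ assignments of rounds to chains. Summing over $q\le t$ gives the stated bound. The count covers all initial segments of the sequences, so a recursive enumeration has the stated running time. □

### 4.2 A Multilinear Generating Function

In this subsection $G=(V,E)$ is any graph with at most $n$ nodes, and $\Gamma_1,\dots,\Gamma_s$ are any node sets, where $1\le s\le n$. Call $S\subseteq V$ **$r$-linked** if $r\in S$ and the component of $G[S]$ containing $r$ meets every $\Gamma_i$.

We use a generating function in the spirit of the Dreyfus–Wagner recursion [6] and of Nederlof's branching walks [15]. Such functions allow repeated nodes. For walks between two nodes it is classical, by Cramer's rule, that multiplication by a determinant removes the repetitions. We prove a corresponding statement for trees. Square-zero elements and cancellation in characteristic two were used earlier for path and cycle problems, see [13] and [2].

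Introduce variables $x_v$ for the nodes, $\alpha_{ac}$ for the ordered pairs of adjacent nodes, and $\gamma_{ia}$ for $a\in\Gamma_i$. We work in the commutative ring

$$\mathcal R:=\mathbb F_2[\alpha,\gamma][[x]][\varepsilon_1,\dots,\varepsilon_s]/(\varepsilon_1^2,\dots,\varepsilon_s^2).$$

A bar denotes setting all $\varepsilon_i$ to zero. As the characteristic is two,

$$\rho^2=\bar\rho^{\,2}\quad\text{for all }\rho\in\mathcal R. \tag{9}$$

With $N(a)$ the set of neighbours of $a$, define a polynomial in unknowns $f=(f_v)_{v\in V}$ by

$$\Psi(f):=\sum_{a\in V}f_a\Big(\prod_{c\in N(a)}(1+\alpha_{ac}f_c)\prod_{i:\,a\in\Gamma_i}(1+\gamma_{ia}\varepsilon_i)-1\Big).$$

It has degree at most one in each $f_v$. Writing $\partial_v$ for the derivative with respect to $f_v$, consider the system

$$f_v=x_v\,\partial_v\Psi(f)\qquad(v\in V). \tag{10}$$

The terms of $f$ of degree less than $j$ in $x$ determine those of degree $j$. So (10) has a unique solution over $\mathcal R$, and the same holds after each specialization used below. From now on $f$ denotes this solution. Since $\bar\Psi$ has no linear terms, $\bar f=0$.

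Let $\Lambda$ be the Hessian matrix of $\bar\Psi$ at zero. Thus $\Lambda_{ac}=\alpha_{ac}+\alpha_{ca}$ for adjacent $a,c$, and all other entries vanish. Put

$$\Delta:=\det(I+\operatorname{diag}(x)\Lambda).$$

**Lemma 8** *For every node $r$, the series $\Delta f_r$ has degree at most one in each variable $x_v$.*

**Proof:**

Fix $v$. Let $g$ be the solution of (10) with $x_v=0$, so that $g_v=0$ and $\bar g=0$. Let $H$ be the Hessian of $\Psi$ at $g$. It is symmetric, its diagonal is zero, and $\bar H=\Lambda$. Define a vector $h$, again degree by degree, by

$$h_v=1,\qquad h_u=x_u(Hh)_u\quad(u\ne v).$$

Put $c:=\partial_v\Psi(g)$ and $d:=(Hh)_v$. None of $g,h,c,d$ involves $x_v$, and $\bar c=0$.

Let $\varphi:=x_vc/(1+x_vd)$. By (9), $\varphi^2=0$. Therefore

$$\partial_u\Psi(g+\varphi h)=\partial_u\Psi(g)+\varphi\,(Hh)_u\quad\text{for all }u.$$

It follows that $g+\varphi h$ satisfies equation (10) for every $u\neq v$. The equation for $v$ reads $\varphi=x_v(c+\varphi d)$, which also holds. Hence $f=g+\varphi h$.

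In characteristic two, a symmetric matrix with zero diagonal satisfies $h^{\mathsf T}Hh=0$. Consequently

$$d=\sum_{u\ne v}h_u(Hh)_u=\sum_{u\ne v}x_u(Hh)_u^2 .$$

By (9), the right-hand side contains no $\varepsilon_i$. So $d=\bar d=(\Lambda\bar h)_v$. With $e_v$ the unit vector, this gives

$$(I+\operatorname{diag}(x)\Lambda)\,\bar h=(1+x_vd)\,e_v .$$

Multiply by the adjugate matrix and read off coordinate $v$. We obtain $\Delta=(1+x_vd)\Delta'$, where $\Delta'$ is the minor without row and column $v$. This minor does not involve $x_v$. Thus

$$\Delta f_r=\Delta'\big((1+x_vd)\,g_r+x_v\,c\,h_r\big)$$

has degree at most one in $x_v$. □

Write $x^X:=\prod_{v\in X}x_v$. By Lemma 8, the coefficient of $\varepsilon_1\cdots\varepsilon_s$ in $\Delta f_r$ has the form

$$P_r(x)=\sum_{X\subseteq V}c_X\,x^X,\qquad c_X\in\mathbb F_2[\alpha,\gamma].$$

**Lemma 9** *If $c_X\neq0$, then $X$ is $r$-linked. If $X$ is an inclusion-minimal $r$-linked set, then $c_X\ne0$. The degree of $c_X$ is at most $|X|+s$.*

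**Proof:**

Let $p$ be the coefficient of $\varepsilon_1\cdots\varepsilon_s$ in $f_r$, so that $P_r=\Delta p$. Set $x_v=0$ for all $v\notin X$. Then $f_v=0$ for these nodes.

The unknowns in any monomial of $\Psi$ belong to a connected set of nodes, and $\varepsilon_i$ occurs in that monomial only if this set meets $\Gamma_i$. Hence (10) splits into independent systems for the components of $G[X]$, and $\varepsilon_i$ occurs only in the systems of components that meet $\Gamma_i$. If $X$ is not $r$-linked, $p$ therefore vanishes under this specialization, and so $c_X=0$.

Now let $X$ be a minimal $r$-linked set. By the preceding argument, $p$ has no term $x^{X'}$ with $X'\subsetneq X$. Since $\Delta$ has constant term one, $c_X$ is the coefficient of $x^X$ in $p$.

Choose a spanning tree of $G[X]$ rooted at $r$, and nodes $a_i\in X\cap\Gamma_i$. By minimality, every childless node is one of the $a_i$. Set $\alpha_{ac}=1$ if $c$ is a child of $a$, set $\gamma_{ia_i}=1$, and set all other $\alpha$ and $\gamma$ to zero.

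Let $T_a$ consist of $a$ and its descendants, and let $\psi_a$ be the value of $f_a$ when the $x$-variables outside $T_a$ are zero. If $x_a$ is also set to zero, the system splits over the subtrees of the children $c$ of $a$, and then $f_c=\psi_c$. By (10), the coefficient of the first power of $x_a$ in $\psi_a$ is therefore

$$\prod_{i:\,a_i=a}(1+\varepsilon_i)\prod_{c\text{ child of }a}(1+\psi_c)-1 .$$

Each $\psi_c$ involves only the $x_v$ with $v\in T_c$ and the $\varepsilon_i$ with $a_i\in T_c$. By induction from the childless nodes, $x^{T_a}\prod_{i:\,a_i\in T_a}\varepsilon_i$ has coefficient one in $\psi_a$. For $a=r$ this shows that $c_X\neq0$.

Finally, a monomial of $\Psi$ with $j$ factors $f_u$ has $j-1$ factors $\alpha$. Induction on (10) shows that in each term of $f_r$ the degree in $\alpha$ is one less than the degree in $x$. In each term of $\Delta$ these two degrees agree. The degree in $\gamma$ always equals the degree in $\varepsilon$. This gives the degree bound. □

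We use the Schwartz–Zippel lemma [16]: a nonzero polynomial of total degree at most $d$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$.

**Lemma 10** *Let the weights lie in $\{0,\dots,W\}$, where $W\ge1$. Consider the sets of $K$ nodes that are $r$-linked for some $r$. There is a randomized algorithm with running time $3^s(nW)^{O(1)}$ that returns such a set or nothing. If such sets exist, it returns a lightest one with probability at least $2/3$.*

**Proof:**

Take new variables $\beta_v$, put $\hat x_v:=x_v/(1+\beta_vx_v)$, and define

$$Z_r:=P_r(\hat x)\prod_{v}(1+\beta_vx_v)=\sum_{S\subseteq V}x^S\sum_{X\subseteq S}c_X\prod_{v\in S\setminus X}\beta_v .$$

Different sets $X$ in the inner sum have different monomials in $\beta$. By Lemma 9, the coefficient of $x^S$ is thus nonzero exactly when $S$ is $r$-linked.

Substitute $x_v=\xi_v\,y\,z^{w(v)}$, with further variables $\xi_v,y,z$. The coefficient of $y^Kz^\omega$ in $Z_r$ is a polynomial in $\alpha,\beta,\gamma,\xi$ of degree at most $2K+s\le3n$. Different sets $S$ have different monomials in $\xi$. So this polynomial is nonzero exactly when there is an $r$-linked set of $K$ nodes and weight $\omega$.

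Choose $\alpha,\beta,\gamma,\xi$ at random from the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge9n(n+1)$. Compute all $Z_r$ in the ring

$$\mathbb F[y,z,\varepsilon_1,\dots,\varepsilon_s]/(y^{K+1},z^{KW+1},\varepsilon_1^2,\dots,\varepsilon_s^2),$$

where a multiplication takes time $3^s(nW)^{O(1)}$. Only polynomially many ring operations are needed. Indeed, $K$ iterations of (10), with $\hat x$ in place of $x$ and starting from zero, give the solution. The determinant is found by Gaussian elimination: its matrix is the identity modulo $y$, so each pivot is inverted by a finite geometric series.

Report the least $\omega$ for which some $Z_r$ has a nonzero coefficient at $y^Kz^\omega$, or $\infty$ if there is none. This test never reports less than the true minimum. It reports the true minimum with probability at least $1-3n/|\mathbb F|$.

To find a set, run the test once. Then go through the nodes, and delete a node whenever a fresh test on the current graph without it reports the same value. All $n+1$ or fewer tests are correct with probability at least $2/3$. In that case the remaining graph contains a lightest set, and every node outside that set has been deleted. We check the remaining set directly before returning it. □

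### 4.3 The Algorithm

- **INPUT:** An instance of (1) with weights in $\{0,\dots,W\}$, numbered as in Lemma 1
- **FOR** every frame $\mathcal F$ listed by Lemma 7 with $|U(\mathcal F)|\ge K$ **DO**
  - Apply Lemma 10 to $G[U(\mathcal F)]$ and the windows of $\mathcal F$
  - **IF** a set $S$ is returned **THEN**
    - Let $X$ be the node set of a component of $G[S]$ that meets every window
    - Compute $\operatorname{gr}(X)$ in $G$, and record it if it has $K$ nodes
- **OUTPUT:** A spanning tree of the lightest recorded set, or any k-cardinality tree if none was recorded

*Algorithm 4.1: Frame Algorithm*

**Theorem 2** *Let $G$ be a graph with node weights in $\{0,\dots,W\}$, where $W\ge1$, and with $t$ troughs. Algorithm 4.1 runs in time $2^{O(t\log t)}(nW)^{O(1)}$. It always returns a k-cardinality tree, and this tree is optimal with probability at least $2/3$.*

**Proof:**

A frame has at most $t$ windows, so the running time follows from Lemmas 7 and 10. Let $S^*$ be optimal. It is admissible for some safe frame in the list. For this frame, with probability at least $2/3$, Lemma 10 returns an admissible set $S$ with $w(S)\le w(S^*)$. By Lemma 6, a set of weight at most $w(S^*)$ is then recorded. □

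Independent repetitions make the error probability exponentially small. Large weights can be treated approximately by the standard rounding argument, because rounding does not increase the number of troughs.

**Corollary 2** *Let $G$ have nonnegative rational node weights and $t$ troughs, and let $0<\delta\le1$. With $2^{O(t\log t)}(n/\delta)^{O(1)}$ arithmetic operations, a randomized algorithm finds a k-cardinality tree that, with probability at least $2/3$, weighs at most $1+\delta$ times the optimum.*

**Proof:**

For each node $v$ such that $G_v$ contains a feasible solution, give $G_v$ the weights

$$w'(u):=\Big\lceil \frac{K\,w(u)}{\delta\, w(v)}\Big\rceil\le \frac K\delta+1,$$

or $w':=0$ if $w(v)=0$. These weights are nondecreasing in $u$. So the least node of any trough of $(G_v,w')$ has no smaller neighbour, and there are at most $t$ troughs. Apply Theorem 2 to each of these instances and keep the solution that is lightest under $w$.

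Let $S^*$ be optimal, let $v=\max S^*$, and let $S$ be optimal for $(G_v,w')$. If $w(v)=0$, then $w(S)=0$. Otherwise

$$w(S)\le\frac{\delta w(v)}K\,w'(S)\le\frac{\delta w(v)}K\,w'(S^*)\le w(S^*)+\delta w(v)\le(1+\delta)\,w(S^*).\qquad\square$$

Finally, a simple reduction shows that troughs are at least as hard to handle as Steiner terminals. In the unweighted Steiner tree problem we are given a connected graph, a set $R$ of $t$ terminals and an integer $0\le p\le n-t$. The question is whether some connected set contains $R$ and at most $p$ other nodes.

**Proposition 1** *The unweighted Steiner tree problem with $t$ terminals reduces in polynomial time to (1) on the same graph, with at most $t$ troughs and weights in $\{0,\dots,2n^2\}$.*

**Proof:**

Give the terminals weight $0$ and every other node $v$ weight $n^2+\operatorname{dist}(v,R)$. Each nonterminal has a strictly lighter neighbour, so there are at most $t$ troughs. Put $K=t+p$. A set of $K$ nodes weighs less than $(p+1)n^2$ exactly when it contains $R$. A smaller connected set containing $R$ can be extended to a connected set of $K$ nodes. So the answer is yes exactly when the optimum of (1) is less than $(p+1)n^2$. □

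## 5 Conclusions

We have shown that the node-weighted k-cardinality tree problem is strongly polynomial for every fixed number of troughs. For polynomially bounded nonnegative integer weights, it also has a randomized fixed-parameter algorithm in this number. This gives a rigorous form to the suggestion of Blum and Ehrgott that multiple troughs are what makes instances difficult. The results are theoretical, and we have not tried to optimize the exponents.

Three questions remain open here. The first is whether there is an exact algorithm with running time $F(t)$ times a polynomial in the input length, for some function $F$, when the weights are given in binary. The second is whether Theorem 2 can be derandomized. The third is whether the factor $2^{O(t\log t)}$, which arises only in Lemma 7, can be lowered to $2^{O(t)}$.
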